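\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf
A Short Convergence Proof for Distributed IPG-SOR\\ via a Rescaled Energy Norm
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Liu and Chakrabarti for distributed linear least squares with a preconditioner updated by successive over-relaxation. The proof uses one identity for the gradient and one rescaled energy norm. It yields the stated constants for every initialization and all admissible parameters, including for rank-deficient and inconsistent problems. It also avoids a step of the original argument in which a bound on a spectral radius is used as a bound on a matrix norm. An exact example shows that this step can fail.
\end{abstract}

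\section{Introduction}

When the data of a regression problem are spread over many agents, each iteration of a solver costs a round of communication with a server. Bounds on the progress made per round are therefore a basic tool for comparing distributed algorithms.

We consider the linear least squares (LS) problem in which agent $i \in \{1,\dots,N\}$ holds $A_i \in \mathbb{R}^{n_i \times d}$ and $b_i \in \mathbb{R}^{n_i}$. With $\mathbf{A}$ and $\mathbf{b}$ the vertical stacks of these blocks, the task is to minimize
\begin{align}
F(x) = \sum_{i=1}^N \tfrac12 \|A_i x - b_i\|^2 = \tfrac12 \|\mathbf{A}x - \mathbf{b}\|^2 .
\label{eq:cost}
\end{align}
Liu and Chakrabarti~\cite{LC} solve~\eqref{eq:cost} by {\em IPG-SOR}, which combines iteratively preconditioned gradient descent ({\em IPG}) with successive over-relaxation (SOR). Their main result~\cite[Theorem~1]{LC} bounds the ratio of consecutive gradient norms by a constant below one plus a geometrically decaying term. This paper contributes the following.
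\begin{itemize}
\item The theorem is proved using only the spectral theorem and compactness of the unit sphere. No convergence result for SOR is assumed.
\item The bound is obtained for every initial preconditioner, with the Frobenius norm improved to the induced 2-norm.
\item Examples show that \cite[Lemma~2]{LC} is false as stated, and that the decay parameter in the theorem cannot always be the spectral radius of the SOR iteration.
\end{itemize}

Section~II reviews earlier work, and Section~III states the iteration and the idea of the proof. The whole proof is in Section~IV. Examples and conclusions follow in Sections~V and~VI.

\section{Background}

\subsection{IPG \& IPG-SOR}
Put $H = \mathbf{A}^T\mathbf{A}$ and $M = H + \beta I$, where $\beta \ge 0$. Both methods multiply the gradient by a matrix $K(t)$ that approaches $K_\beta = M^{-1}$. In the {\em IPG} method of Chakrabarti, Gupta and Chopra~\cite{CGC}, $K(t)$ is corrected by a scalar multiple $\alpha$ of the residual $MK(t) - I$. Its error is then propagated by the symmetric matrix $I - \alpha M$, whose 2-norm equals its spectral radius. In {\em IPG-SOR}, introduced in~\cite{LCC} and distributed in~\cite{LC}, a triangular matrix replaces $\alpha$, and this symmetry is lost.

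\subsection{Related Work}
The form of the gradient bound comes from~\cite[Theorem~1]{CGC}. For distributed {\em IPG-SOR}, the only earlier argument known to us is that of~\cite{LC}. From it we keep the splitting of $K(t)$ into its limit and its error, and the resulting two terms in the bound.

Convergence of SOR for positive definite systems goes back to Reich~\cite{Reich} and Ostrowski~\cite{Ostrowski}. The energy identity~\eqref{eq:energy} below is classical and also underlies the Householder--John theorem. It appears, for unit diagonal, in Oswald and Zhou~\cite[Section~1]{OZ}; see also Hackbusch~\cite{Hackbusch} for energy-norm estimates. We include its derivation. That the spectral radius does not control the early SOR iterates is also known; see, e.g.,~\cite[Section~2.2]{KCBT}. What we add is the use of the comparison~\eqref{eq:compare}, which turns energy contraction into the Euclidean bound of~\cite{LC} with no loss in the constant.

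\section{Proposed Approach}

\subsection{Steps in Iteration $t$}
Throughout, $\mathbf{A} \neq 0$, $\omega \in (0,2)$, and $\beta \geq 0$ is any value for which $K_\beta$ exists. Thus $M$ is positive definite, and $\beta = 0$ is allowed exactly when $\mathbf{A}$ has full column rank. Write $H = L + D + L^T$, with $D$ diagonal and $L$ strictly lower triangular. The diagonal part $D + \beta I$ of $M$ is positive definite, so
\begin{align}
P = \left( \omega^{-1}(D + \beta I) + L \right)^{-1}
\label{eq:P}
\end{align}
is well defined.

In~\cite[Algorithm~1]{LC}, agent $i$ receives $x(t)$ and $K(t)$. It returns $A_i^T(A_i x(t) - b_i)$ and the columns of $(A_i^TA_i + \frac{\beta}{N}I)K(t) - \frac1N I$. These messages sum to the gradient $g(t) = \mathbf{A}^T(\mathbf{A}x(t) - \mathbf{b})$ and to $MK(t) - I$. The server then sets
\begin{align}
K(t+1) &= K(t) - P\,(MK(t) - I), \label{eq:K}\\
x(t+1) &= x(t) - K(t+1)\,g(t). \label{eq:x}
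\end{align}

\subsection{Remarks}
The argument in~\cite{LC} quotes the SOR convergence theorem and estimates $K(t)$ column by column. It then selects a minimizer, decomposes the error along the nullspace of $H$, and carries a projector through the recursion. We need none of these steps. The gradient obeys a recursion of its own, and the preconditioner error enters it through a single vector.

That vector must be measured in a suitable norm. SOR contracts the energy norm of $M$ but may expand the Euclidean norm. Converting between the two in the usual way costs the square root of the condition number of $M$, which would weaken the theorem. However, the vector is multiplied by $H$ before it reaches the gradient, and this multiplication absorbs the whole cost.

\section{Convergence Analysis}

Let $\lambda_1$ be the largest eigenvalue of $H$ and $\lambda_r$ its smallest nonzero eigenvalue. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. Set
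\begin{align*}
G &= I - PM, & \widetilde K(t) &= K(t) - K_\beta, \\
\mu &= \frac{\beta}{\lambda_r + \beta}, & \|v\|_*^2 &= \frac{v^T M v}{\lambda_1 + \beta}.
\end{align*}

\subsection{Convergence Proof}

\textbf{Lemma 1.} There is $\rho_\omega \in (0,1)$, depending only on $H$, $\beta$ and $\omega$, such that every $v \in \mathbb{R}^d$ satisfies
\begin{gather}
\|Gv\|_* \le \rho_\omega \|v\|_*, \label{eq:contract}\\
\|Hv\|/\lambda_1 \le \|v\|_* \le \|v\|. \label{eq:compare}
\end{gather}

\textit{Proof:} For $v \ne 0$, put $u = PMv \neq 0$. Then $Gv = v - u$ and $Mv = P^{-1}u$, so by~\eqref{eq:P},
\begin{align}
&v^TMv - (Gv)^TM(Gv) = 2u^TP^{-1}u - u^TMu \nonumber\\
&\qquad = \left(2/\omega - 1\right) u^T(D + \beta I)u > 0 .
\label{eq:energy}
\end{align}
The maximum of $\|Gv\|_*$ on the compact set $\|v\|_* = 1$ is therefore less than one. Any $\rho_\omega \in (0,1)$ at least as large as this maximum satisfies~\eqref{eq:contract}.

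Every eigenvalue $\lambda$ of $H$ lies in $[0,\lambda_1]$, so
\begin{align*}
\frac{\lambda^2}{\lambda_1^2} \le \frac{\lambda}{\lambda_1} \le \frac{\lambda + \beta}{\lambda_1 + \beta} \le 1 .
\end{align*}
Expanding $v$ in an orthonormal eigenbasis of $H$ gives~\eqref{eq:compare}. \hfill $\blacksquare$

\medskip
\textbf{Theorem 1.} Let $\rho_\omega$ be as in Lemma~1. For every $x(0)$, every $K(0)$ and all $t \ge 0$, the iteration~\eqref{eq:K}--\eqref{eq:x} satisfies
\begin{align}
\|g(t+1)\| \le \Big( \frac{\beta}{\lambda_r + \beta} + \lambda_1 \rho_\omega^{t+1} \|\widetilde K(0)\| \Big) \|g(t)\| ,
\label{eq:main}
\end{align}
and hence also the same bound with $\|K(0) - K_\beta\|_F$ in place of $\|\widetilde K(0)\|$. Moreover, $g(t) \to 0$ linearly: $\|g(t)\| = O(q^t)$ for every $q \in (\mu,1)$.

\textit{Proof:} Since $MK(t) - I = M\widetilde K(t)$, equation~\eqref{eq:K} gives $\widetilde K(t+1) = G\widetilde K(t)$. Multiplying~\eqref{eq:x} by $H$ and subtracting $\mathbf{A}^T\mathbf{b}$ gives $g(t+1) = (I - HK(t+1))g(t)$. As $I - HK_\beta = \beta K_\beta$, we obtain
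\begin{align}
g(t+1) = \beta K_\beta\, g(t) - HG^{t+1}\widetilde K(0)\, g(t).
\label{eq:identity}
\end{align}

The vector $g(t)$ lies in the range of $\mathbf{A}^T$, which is spanned by orthonormal eigenvectors of $H$ with eigenvalues $\lambda \ge \lambda_r$. The matrix $\beta K_\beta$ scales each of these by $\beta/(\lambda+\beta) \in [0,\mu]$. So the first term of~\eqref{eq:identity} has norm at most $\mu\|g(t)\|$. For the second term, Lemma~1 with $v = \widetilde K(0)g(t)$ yields
\begin{align*}
\|HG^{t+1}v\| &\le \lambda_1 \|G^{t+1}v\|_* \le \lambda_1 \rho_\omega^{t+1}\|v\|_* \\
&\le \lambda_1 \rho_\omega^{t+1} \|\widetilde K(0)\|\,\|g(t)\| .
\end{align*}
Adding the two bounds proves~\eqref{eq:main}. The factor in~\eqref{eq:main} tends to $\mu$, so $\|g(t+1)\| \le q\|g(t)\|$ for all large $t$, and $\|g(t)\| = O(q^t)$. \hfill $\blacksquare$

\medskip
This contains~\cite[Theorem~1]{LC}, which asserts the Frobenius bound for suitable selections of $\beta$ and $K(0)$. By~\eqref{eq:contract}, our $\rho_\omega$ bounds the spectral radius $\rho(G)$, as does the parameter of that name in~\cite{LC}. The superlinear convergence in~\cite[Corollary~2]{LC} follows as well.

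\medskip
\textbf{Corollary 2. (Convergence of the Iterates)} The sequence $x(t)$ converges to a minimizer $x^*$ of~\eqref{eq:cost}, and $\|x(t) - x^*\| = O(q^t)$ for every $q \in (\mu,1)$. If $\mathbf{A}$ has full column rank and $\beta = 0$, the convergence is superlinear.

\textit{Proof:} By~\eqref{eq:contract}, $K(t) = K_\beta + G^t\widetilde K(0)$ is bounded. Hence $\|x(t+1) - x(t)\| = O(q^t)$ by~\eqref{eq:x} and Theorem~1. Summing these steps gives a limit $x^*$ and the stated rate. The gradient of the convex function $F$ vanishes at $x^*$, so $x^*$ is a minimizer. In the full-rank case with $\beta = 0$, substituting $g(t) = H(x(t) - x^*)$ in~\eqref{eq:main} gives
\begin{align*}
\|x(t+1) - x^*\| \le \frac{\lambda_1^2}{\lambda_r}\, \rho_\omega^{t+1} \|\widetilde K(0)\|\, \|x(t) - x^*\| ,
\end{align*}
and the coefficient tends to zero. \hfill $\blacksquare$

\section{Numerical Examples}

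The following examples are computed exactly and are not needed for the proof. In each, $d = 2$, $N = 1$, $\mathbf{A} = H^{1/2}$ and $\mathbf{b} = 0$, and $e_1, e_2$ are the coordinate vectors. Since $H$ is invertible, $g(0)$ can be prescribed through $x(0)$. The first two examples use $\beta = 0$, $\omega = 1$ and $\widetilde K(0) = e_2e_2^T$, with
\begin{align*}
H = \begin{bmatrix} a & c \\ c & h \end{bmatrix}, \qquad
G = \begin{bmatrix} 0 & -c/a \\ 0 & c^2/(ah) \end{bmatrix}.
\end{align*}

1) \textit{The Euclidean error can grow.} Take $(a,c,h) = (1,2,8)$, so that $\rho(G) = 1/2$. In one iteration, the second column of $\widetilde K$ changes from $e_2$ to $[-2,\ 1/2]^T$. Its length rises from $1$ to $\sqrt{17}/2$. This contradicts~\cite[Lemma~2]{LC}, which claims that each column contracts in the Euclidean norm. The proof of that lemma passes from $\rho(G) \le \rho_\omega$ to $\|G\| \le \rho_\omega$, which is not valid for this nonsymmetric $G$.

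2) \textit{The spectral radius can be too small for the theorem.} Take $(a,c,h) = (3,1,3)$ and $g(0) = e_2$. Then $\lambda_1 = 4$ and $\rho(G) = 1/9$, and~\eqref{eq:identity} gives $g(1) = [8/9,\ 0]^T$. Since $\|\widetilde K(0)\| = \|\widetilde K(0)\|_F = 1$, either form of~\eqref{eq:main} forces $\rho_\omega \ge 2/9$. Thus $\rho_\omega$ cannot be an arbitrary upper bound on $\rho(G)$.

3) \textit{The bound can be attained.} Take $H = \lambda_1 I$, any $\beta \ge 0$ and $\omega \in (0,1)$. Then $G = (1-\omega)I$, and Lemma~1 holds with $\rho_\omega = 1 - \omega$. For $\widetilde K(0) = -e_1e_1^T$ and $g(0) = e_1$, identity~\eqref{eq:identity} becomes $g(t+1) = (\mu + \lambda_1\rho_\omega^{t+1})g(t)$. Hence~\eqref{eq:main} is an equality at every iteration.

\section{Conclusion}
The convergence theorem for distributed {\em IPG-SOR} follows from the gradient identity~\eqref{eq:identity} and a norm that SOR contracts and that lies between $\|Hv\|/\lambda_1$ and $\|v\|$. The theorem therefore holds with its stated constants from every initialization, even though the preconditioner error need not decrease in the Euclidean norm.

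\end{document}
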